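# Wavelet Variance under Product Contamination: Minimax Bounds for Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guerrier and Molinari (2016) study the robustness of their wavelet variance estimator under contamination that acts independently along each axis of a lattice. We ask how accurate any estimator can be when the outliers lie in an unknown product of subsets of the axes. We work at a fixed scale in dimension $D\ge2$, with Gaussian wavelet coefficients whose correlation matrix has bounded norm. The subsets have known maximal sizes, each at most a small fixed fraction of its axis. If an adversary rewrites an $s\times\dots\times s$ subarray of a $K\times\dots\times K$ field, the minimax relative error has exact order
$$K^{-D/2}+(s/K)^{(D+1)/2}\,K^{-(D-1)/2}\sqrt{\log(K/s)}.$$
For unequal sides, and for subsets drawn independently of the field, we find the rate up to logarithmic factors. The adversarial lower bounds rest on a coupling inequality for arbitrary product measures. It implies that any family containing half of the $K\times K$ sign matrices can be reached from 99% of all sign matrices by rewriting a submatrix of side $O(K^{2/3})$. The exponent $2/3$ is optimal.

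**Keywords and phrases:** Robust Inference, Minimax Lower Bounds, Structured Outliers, Transportation Inequalities.

## 1. Introduction

The Wavelet Variance (WV) measures how much of the variability of a signal or an image belongs to a given scale. Its usual estimator is a mean of squares (Percival, 1995), so a few outliers can ruin it. Robust versions were developed by Mondal and Percival (2012) and by Guerrier and Molinari (2016), hereafter GM.

Theorem 2.1 of GM states that a bounded score gives a bounded influence function, assuming that contamination is independent across the $D$ dimensions of the field. In its proof, dimension $d$ has a contamination level $\epsilon_d$, and a site is contaminated with probability $\varepsilon=\prod_d\epsilon_d$. The natural joint model with this property flags some coordinates on each axis and contaminates a site when all its coordinates are flagged. In an image, the outliers then sit where faulty rows cross faulty columns.

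A bounded influence function corresponds to a bias of order $\varepsilon$. The goal of this paper is to determine how far that order can be improved under product contamination. For Gaussian fields with $N$ sites, at a fixed scale and under the conditions of Section 2, we obtain the following results.

- **The minimax rate.** When an adversary chooses the flagged coordinates and all sides are equal, we find the exact order of the error, logarithm included. For unequal sides, or randomly flagged coordinates, we find it up to logarithms. With a fixed small fraction of flagged rows and columns in a square image, the Huber estimator of GM is inconsistent, while the best rate against an adversary is $N^{-1/4}$.
- **The range of $\sqrt N$ inference.** Suppose an adversary flags $s$ of the $K$ coordinates on each axis, and let $s_*=(K^D/\log K)^{1/(D+1)}$. If $s\ll s_*$, a trimmed estimator behaves asymptotically as the Huber estimator does on clean data. If $s\gg s_*$, no estimator is uniformly $\sqrt N$-consistent. The untrimmed estimator already fails when $s\gg\sqrt K$.
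- **A coupling inequality.** Two laws that are close to a product measure in relative entropy can be coupled so that, with probability $3/4$, they differ only on a small product set. This needs no Gaussian assumption.

The lower bounds are the main difficulty. They require two fields with different variances at every site to be coupled so that they agree outside a single small subarray.

Section 2 describes the contamination models. Section 3 states the results and compares them with earlier work, and Section 4 lists what remains open. The proofs are in Appendix A.

## 2. Product Contamination

Fix $D\ge2$ and write $[n]=\{1,\dots,n\}$. We use the following notation.

- $\mathcal K=\prod_d[K_d]$ is the lattice and $N=|\mathcal K|$. The clean field is $X=(X_k)_{k\in\mathcal K}$ and the observed field is $Y$.
- A *box* is a set $A_1\times\dots\times A_D$, where the $A_d\subset[K_d]$ are arbitrary subsets. Given integers $1\le s_d\le K_d$, it is an *$s$-box* if $|A_d|\le s_d$ for all $d$. The axes are labelled so that $s_1\le\dots\le s_D$.
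- The contamination levels are $\epsilon_d=s_d/K_d$ and $\varepsilon=\prod_d\epsilon_d$. The rates depend on
$$\kappa=\min_{1\le d\le D}s_d\,\epsilon_1\cdots\epsilon_d,\qquad \ell=\max_d\log(1/\epsilon_d).$$
- The design is *balanced* if $K_d=K$ and $s_d=s$ for all $d$. In that case $\kappa=\varepsilon s=s^{D+1}/K^D$.
- $h$ is a fixed nonzero filter on $\prod_d\{0,\dots,L_d-1\}$, such as a tensor Daubechies filter at a fixed scale. The wavelet coefficients of an array $x$ are $W_k(x)=\sum_lh_lx_{k-l}$, for $k\in\mathcal M=\prod_d\{L_d,\dots,K_d\}$. We put $M=|\mathcal M|$.

Fix also $\Lambda\ge\|h\|_1^2/\|h\|_2^2$ and a tuning constant $c>0$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $D,h,\Lambda,c$. The statistical results use two conditions.

**(C1)** The vector $(W_k(X))_{k\in\mathcal M}$ is centered Gaussian with common variance $\nu^2>0$, and its correlation matrix has spectral norm at most $\Lambda$.

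**(C2)** For all $d$, we have $s_d\le K_d/(8L_d)$ and $K_d\ge K_0$, where $K_0$ is a sufficiently large constant depending on $D,h,\Lambda,c$.

The number $\nu^2$ is the WV. Condition (C1) holds when the coefficients form a centered stationary Gaussian field with spectral density on $[-\frac12,\frac12]^D$ at most $\Lambda\nu^2$. In particular, it holds for Gaussian white noise of any variance.

We consider an adversarial and an independent model of contamination.

**(A)** $Y$ agrees with $X$ outside an $s$-box, which may depend on $X$.

**(I)** $Y$ agrees with $X$ outside $\prod_dA_d$. Here $A_d$ is uniform among the subsets of $[K_d]$ of size $s_d$, and $X,A_1,\dots,A_D$ are independent.

In both models the values inside the box are arbitrary and may depend on $X$. The box is not observed, but the numbers $s_d$ are known.

**Remark 2.1.** *GM specify only the marginal probability $\varepsilon$. Model (I) is our formalization of their independence assumption, and it is contained in Model (A).*

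Let $R_{\rm A}$ be the infimum of the $r>0$ for which some estimator $\hat\nu^2(Y)$ satisfies
$$\mathbb P\big(|\log(\hat\nu^2/\nu^2)|>r\big)\le1/4$$
for every field obeying (C1) and every contamination in Model (A). Define $R_{\rm I}\le R_{\rm A}$ in the same way for Model (I).

## 3. Minimax Estimation of Wavelet Variance

With Huber weights, the score of GM is
$$\psi(w,v)=\min(w^2/v,c^2)-a(c),\qquad a(c)=\mathbb E\min(Z^2,c^2),\quad Z\sim\mathcal N(0,1).$$
Their estimator can be written as $\hat\nu_{\rm H}^2(Y)=\sup\{v>0:\sum_k\psi(W_k(Y),v)>0\}$. We give an empty supremum the value $1$.

We trim this equation by boxes. Let $d^*$ attain the minimum defining $\kappa$. Let $\mathcal B$ be the family of boxes $\prod_dB_d\subset\mathcal M$ with $|B_d|=L_ds_d$ for $d\le d^*$ and $B_d=\{L_d,\dots,K_d\}$ for $d>d^*$. Define
$$\Psi(v)=\min_{B\in\mathcal B}\max_{B'\in\mathcal B}\ \frac1{M-|B\cup B'|}\sum_{k\in\mathcal M\setminus(B\cup B')}\psi(W_k(Y),v),$$
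and set $\hat\nu_{\rm B}^2(Y)=\sup\{v>0:\Psi(v)>0\}$.

**Theorem 3.1.** *Under Conditions (C1) and (C2),*
$$R_{\rm I}\le R_{\rm A}\lesssim\sqrt{(1+\kappa\ell)/N},$$
*and $\hat\nu_{\rm B}^2$ achieves this bound.*

The proof is in Appendix A.5. The next theorem shows that at most logarithmic factors can be gained, whatever the shape of the lattice and of the box.

**Theorem 3.2.** *Under Condition (C2),*
$$R_{\rm A}\gtrsim\sqrt{\frac{1+\kappa}N},\qquad R_{\rm I}\gtrsim\sqrt{\frac{1+\kappa/\log N}N}.$$
*Both bounds hold even if $X$ is known to be Gaussian white noise.*

For a balanced design, the logarithm in Theorem 3.1 is necessary as well.

**Theorem 3.3.** *For a balanced design, under Conditions (C1) and (C2),*
$$R_{\rm A}\asymp\sqrt{\frac{1+\kappa\ell}N}\asymp K^{-D/2}+\Big(\frac sK\Big)^{(D+1)/2}\sqrt{\frac{\log(K/s)}{K^{D-1}}}.$$
*The lower bound again holds for Gaussian white noise.*

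These lower bounds are proved in Appendices A.3 and A.4. They locate the point at which $\sqrt N$ inference becomes impossible.

**Corollary 3.1.** *Consider balanced designs satisfying (C1) and (C2), with $K\to\infty$, under Model (A). Put $s_*=(K^D/\log K)^{1/(D+1)}$.*

*(i) If $s/s_*\to0$, then $\sqrt N\,\big(\hat\nu^2_{\rm B}(Y)-\hat\nu^2_{\rm H}(X)\big)/\nu^2\to0$ in probability.*

*(ii) If $s/s_*\to\infty$, then $\sqrt N R_{\rm A}\to\infty$.*

In case (i), any $\sqrt N$ limit law of the Huber estimator on clean data, including a joint law over finitely many fixed scales, passes to $\hat\nu_{\rm B}^2$ on contaminated data. Without trimming, the tolerance is much smaller.

**Proposition 3.1.** *Assume (C2), $s_d\ge2L_d$ for all $d$, and $\varepsilon\sqrt N\to\infty$. There are contaminations of Gaussian white noise in Model (I) under which $\log(\hat\nu_{\rm H}^2(Y)/\nu^2)\gtrsim\varepsilon$ with probability tending to one.*

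**Example 3.1.** *Take a $K\times K$ image with $s=\eta K$ flagged rows and columns. Apart from the sampling error $1/K$, the Huber estimator can have an error of order $\eta^2$. The minimax error in Model (A) has order $\eta^{3/2}\sqrt{\log(1/\eta)/K}$. These quantities reach $1/K$ at $s\asymp K^{1/2}$ and at $s\asymp K^{2/3}(\log K)^{-1/3}$ respectively.*

### *3.1. Coupling on a box*

The adversarial lower bounds come from the following theorem, in which $\mathrm{KL}$ denotes relative entropy. Conditions (C1) and (C2) are not needed here.

**Theorem 3.4.** *There is $\gamma=\gamma(D)\in(0,\frac12)$ with the following property. Let $P=\bigotimes_{k\in\mathcal K}P_k$ be a product of probability measures on Polish spaces, and let $Q,Q'$ satisfy*
$$\mathrm{KL}(Q\|P)+\mathrm{KL}(Q'\|P)\le\gamma(1+\kappa).$$
*Then $Y\sim Q$ and $Y'\sim Q'$ can be coupled so that, with probability at least $3/4$, they agree outside an $s$-box.*

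The proof, in Appendix A.1, treats one axis at a time. For a matrix, we first couple the rows so that few of them differ, and then recouple these rows column by column. The obstacle is that conditioning on the set of differing rows may cost too much entropy. We therefore hide this set among randomly added rows of density $p$. After this, conditioning multiplies the entropy by at most $9/p$. The product $\epsilon_1\cdots\epsilon_d$ in $\kappa$ accounts for these losses.

**Corollary 3.2.** *Let the design be balanced and let $P$ be uniform on $\{-1,1\}^{\mathcal K}$. For a set $E$, let $E^+$ consist of the arrays that agree with a member of $E$ outside an $s$-box. Then*
$$P(E)\,\big(1-P(E^+)\big)\le\exp(-\gamma s^{D+1}/K^D).$$
*Conversely, if $K$ is large and $s^{D+1}K^{-D}\log(eK/s)$ is below a small constant depending on $D$, there is a set with $P(E)\ge1/2$ and $P(E^+)\le2/3$.*

The critical side length is thus $K^{D/(D+1)}$, up to a factor $(\log K)^{1/(D+1)}$.

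### *3.2. Comparison with existing results*

Mondal and Percival (2012), GM and Guerrier et al. (2022) analyse particular robust estimators of the WV. We know of no minimax bound for the WV under product contamination.

The closest lower bounds allow whole rows to be corrupted. For untrusted batches of size $K$, Qiao and Valiant (2018) show that a corrupted fraction $\eta$ costs an error of order $\eta/\sqrt K$. Acharya et al. (2022) obtain this order, up to logarithms, for the edge density of a dense random graph with corrupted nodes, and Chen et al. (2025) sharpen the upper bound. Maleki et al. (2026) list the tensor analogue of that model as an open direction.

Those lower bounds do not transfer to our setting, where only the crossings of the flagged rows and columns can be changed. Indeed, the rate in Example 3.1 is $o(\eta/\sqrt K)$ as $\eta\to0$. Cellwise models (Alqallaf et al., 2009; Liu et al., 2021) impose no product structure.

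Theorem 3.4 builds on the sequential couplings of Marton (1986, 1996). For a $K\times K$ matrix and bounded entropy, her inequality gives $O(K)$ differing entries when applied to entries, and $O(\sqrt K)$ differing rows when applied to rows. Neither statement confines the differences to a submatrix of side $o(K)$. To our knowledge, the entropy bound in Lemma A.1 and its iteration over the axes are new.

Several other ingredients are borrowed. Reducing robust estimation to two indistinguishable contaminated laws is classical; see Chen, Gao and Ren (2018), and Liu et al. (2021) for the version with couplings. The second moment calculation in Appendix A.3 is of the kind used in submatrix detection (Butucea and Ingster, 2013). Here that moment may diverge, and Theorem 3.4 removes the remaining discrepancy. Theorem 3.1 is a resilience argument in the sense of Steinhardt et al. (2018), with a min–max criterion in the spirit of Lecué and Lerasle (2020).

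## 4. Conclusion

For the Gaussian fields considered here, the cost of product contamination is $\sqrt{\kappa/N}$ up to logarithmic factors. It has exact order $\sqrt{\kappa\ell/N}$ for balanced designs in Model (A).

We have not closed the logarithmic gaps for unequal sides, for Model (I), or in Corollary 3.2. Our constants depend on the filter, so the results do not cover scales that grow with $N$. Finally, $\hat\nu_{\rm B}^2$ is defined by exhaustive search, and we do not know whether its rate can be attained in polynomial time in all regimes.

## Appendix A: Proofs

We write $\mathrm{TV}$ for total variation distance and $\mathrm{kl}(x\|p)$ for the relative entropy between Bernoulli laws. We use the chain rule and convexity of $\mathrm{KL}$. For $q=dQ/dP$, we also use the standard inequalities
$$2\,\mathrm{TV}(Q,P)^2\le\mathrm{KL}(Q\|P),\qquad\int(\sqrt q-1)^2dP\le\mathrm{KL}(Q\|P)\le\log\int q^2dP.$$
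The last one gives $\mathrm{kl}(x\|p)\le(x-p)^2/(p(1-p))$.

### *A.1. The Coupling Inequality*

**Lemma A.1.** *Let $P=P_1\otimes\dots\otimes P_n$, let $H=\mathrm{KL}(Q\|P)+\mathrm{KL}(Q'\|P)<\infty$, and let $0<p<1$. There exist $Y\sim Q$, $Y'\sim Q'$ and a random set $A\subset[n]$ such that $Y_i=Y_i'$ for $i\notin A$ and*
$$\mathbb E|A|\le pn+\sqrt{nH}.$$
*Moreover, with $\mathcal F=\sigma(A,(Y_i)_{i\notin A})$ and $P_A=\bigotimes_{i\in A}P_i$, the conditional laws on $A$ satisfy*
$$\mathbb E\Big[\mathrm{KL}\big(\mathcal L(Y_A\mid\mathcal F)\,\|\,P_A\big)+\mathrm{KL}\big(\mathcal L(Y'_A\mid\mathcal F)\,\|\,P_A\big)\Big]\le\frac{9H}p.$$

*Proof.* We draw the coordinates in order. At step $i$, let $q$ be the $P_i$-density of the $i$th coordinate under $Q$, given $Y_1,\dots,Y_{i-1}$. Define $q'$ likewise from $Q'$ and $Y_1',\dots,Y_{i-1}'$. Put
$$e_i=\int(q\log q+q'\log q')\,dP_i,$$
so that $\sum_i\mathbb Ee_i=H$ by the chain rule.

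Draw $(Y_i,Y_i')$ from the maximal coupling of $q$ and $q'$, whose diagonal part has density $\min(q,q')$. Put $i$ in $A$ if $Y_i\ne Y_i'$, or if an independent coin with success probability $p$ succeeds. The conditional probability of disagreement is the total variation distance between $q$ and $q'$, which is at most $\sqrt{e_i}$. The bound on $\mathbb E|A|$ follows by Cauchy–Schwarz.

Given all earlier draws and $Y_i=y$, the probability that $i\in A$ is $p+(1-p)z(y)$, where $z=(1-q'/q)_+$. Since $\mathrm{kl}(p+(1-p)z\|p)\le z^2/p$, the conditional law of $(\mathbf 1_A(i),Y_i)$ has relative entropy at most
$$\int q\log q\,dP_i+\frac1p\int\frac{(q-q')_+^2}q\,dP_i$$
with respect to $\mathrm{Bernoulli}(p)\otimes P_i$. The symmetric bound holds for $(\mathbf 1_A(i),Y_i')$. Now
$$\int\frac{(q-q')^2}{\max(q,q')}\,dP_i\le4\int(\sqrt q-\sqrt{q'})^2dP_i\le8e_i,$$
so the two bounds add up to at most $9e_i/p$.

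Let $\Pi=\mathrm{Bernoulli}(p)^{\otimes n}\otimes P$. By convexity, conditioning only on the past of $(A,Y)$, or only on that of $(A,Y')$, cannot increase these expected entropies. The chain rule gives
$$\mathrm{KL}(\mathcal L(A,Y)\|\Pi)+\mathrm{KL}(\mathcal L(A,Y')\|\Pi)\le9H/p.$$
Apply the chain rule again, revealing first $A$ and the coordinates outside $A$. These coordinates are common to $Y$ and $Y'$, and under $\Pi$ the remaining ones have conditional law $P_A$. Dropping the nonnegative contribution of the revealed variables proves the lemma. □

*Proof of Theorem 3.4.* Let $H$ be the sum of the two entropies. Put
$$\beta=\frac1{8D},\qquad p_d=\beta\epsilon_d,\qquad H_d=\frac{9^dH}{p_1\cdots p_d},\qquad\gamma=\tfrac12\beta^{D+1}9^{1-D}.$$
If $\kappa\le1$, then $\mathrm{TV}(Q,Q')\le\sqrt H\le1/4$, and a maximal coupling suffices. We may therefore assume $H\le2\gamma\kappa$.

We construct $A_1,\dots,A_D$ in stages, starting from any coupling. After stage $d$, the following two properties will hold.

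- The arrays $Y\sim Q$ and $Y'\sim Q'$ agree outside $T_d=A_1\times\dots\times A_d\times\prod_{e>d}[K_e]$.
- Let $\mathcal F_d$ be generated by $A_1,\dots,A_d$ and the values outside $T_d$. Given $\mathcal F_d$, the laws of $Y_{T_d}$ and $Y'_{T_d}$ have entropies relative to $P_{T_d}$ whose sum has expectation at most $H_d$.

Both hold for $d=0$. At stage $d$, condition on $\mathcal F_{d-1}$ and discard the values on $T_{d-1}$. Redraw them by applying Lemma A.1 to their two conditional laws, with $p=p_d$. The $K_d$ coordinates in the lemma are the slices $T_{d-1}\cap\{k_d=i\}$, and $A_d$ is the resulting set.

The construction is explicit in the conditional densities, hence measurable. It leaves the law of each array given $\mathcal F_{d-1}$ unchanged. The lemma therefore gives both properties at stage $d$, and Jensen's inequality gives
$$\mathbb E|A_d|\le\beta s_d+\sqrt{K_dH_{d-1}}.$$
Since $\kappa\le s_d\epsilon_1\cdots\epsilon_d$, we have $K_dH_{d-1}\le2\gamma(9/\beta)^{d-1}s_d^2\le\beta^2s_d^2$. By Markov's inequality, $\mathbb P(|A_d|>s_d)\le2\beta=1/(4D)$. A union bound over $d$ finishes the proof. □

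### *A.2. Concentration for Sign Arrays*

*Proof of Corollary 3.2.* Let $F$ be the complement of $E^+$, and assume $P(E)P(F)>0$. No element of $E$ agrees with an element of $F$ outside an $s$-box. Theorem 3.4, applied to $P(\cdot\mid E)$ and $P(\cdot\mid F)$, therefore forces $-\log(P(E)P(F))>\gamma\kappa$.

For the converse, there are at most $(eK/s)^{Ds}$ $s$-boxes. Let $G$ be the set of arrays with $|\sum_{k\in S}x_k|\le\tau$ for every $s$-box $S$, where $\tau^2=Cs^{D+1}\log(eK/s)$. Hoeffding's inequality and a union bound give $P(G)\ge0.99$ for a suitable $C=C(D)$. Under the stated hypothesis, $2\tau\le\sqrt N/10$.

Take $E=G\cap\{\sum_kx_k\le\sqrt N/10\}$. Every $y\in G\cap E^+$ satisfies $\sum_ky_k\le\sqrt N/5$. For large $K$, the central limit theorem gives $P(E)\ge1/2$ and $P(E^+)\le2/3$. □

### *A.3. Lower Bounds in Model (A)*

From now on, $P_v$ is the law of Gaussian white noise with variance $v$. Its WV is $v\|h\|_2^2$. Suppose that, in either model, $P_v$ and $P_{v'}$ have contaminations whose laws are within $1/4$ in total variation. Then the risk $R$ of that model satisfies
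$$R\ge\tfrac12|\log(v/v')|.\tag{A-1}$$
Otherwise an estimator would yield a test between these laws with both error probabilities at most $1/4$, which requires total variation at least $1/2$.

Theorem 3.4 has the following consequence.

**(∗)** *If $\mathrm{KL}(Q\|P_1)\le\gamma(1+\kappa)$, then $P_1$ has a contamination in Model (A) whose law is within $1/4$ of $Q$.*

To see this, couple $X\sim P_1$ and $X'\sim Q$ as in the theorem. Set $Y=X'$ when they agree outside an $s$-box, and $Y=X$ otherwise.

*Proof of Theorem 3.2 for Model (A).* For $\theta>0$,
$$\mathrm{KL}(P_{1+\theta}\|P_1)=\tfrac N2\big(\theta-\log(1+\theta)\big)\le N\theta^2/4.\tag{A-2}$$
Take $\theta^2=\gamma(1+\kappa)/N\le1$, and apply (∗) and (A-1). □

*Proof of Theorem 3.3.* The upper bound is Theorem 3.1. Write $\eta=s/K\le1/8$, so that $\varepsilon=\eta^D$ and $\ell=\log(1/\eta)$. By the preceding proof we may assume $\kappa\ell\ge1$. Since $\ell^3\eta^2\le1$, this implies $s\ge\ell^2$.

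*Step 1: a planted law.* Let $\mu=(b\ell/s^{D-1})^{1/2}$, where $b\le1/4$ is a small constant chosen below. Then $\mu\le1/2$. Draw $S=\prod_dA_d$ uniformly among the boxes with all sides of size $s$. Given $S$, draw independent centered Gaussian variables with variances $1+\mu(\mathbf 1_S(k)-\varepsilon)$. Their unconditional law $Q$ is a contamination of $P_{1-\varepsilon\mu}$.

We shall prove that $\mathrm{KL}(Q\|P_1)\le\gamma(1+\kappa)$. Then (∗) and (A-1) give the required bound
$$R_{\rm A}\ge\varepsilon\mu/2=\tfrac12\sqrt{b\kappa\ell/N}.$$

*Step 2: the second moment.* Let $\phi_v$ be the $\mathcal N(0,v)$ density. For $|x|,|x'|<1$, direct integration gives $\int\phi_{1+x}\phi_{1+x'}/\phi_1=(1-xx')^{-1/2}$. Let $S'=\prod_dA_d'$ be an independent copy of $S$, and put $z_k=\mu^2(\mathbf 1_S(k)-\varepsilon)(\mathbf 1_{S'}(k)-\varepsilon)$. As $|z_k|\le1/4$,
$$\int\Big(\frac{dQ}{dP_1}\Big)^2dP_1=\mathbb E\prod_k(1-z_k)^{-1/2}\le\mathbb E\exp\Big(\tfrac12\sum_k(z_k+z_k^2)\Big).$$
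Let $\Delta=(|S\cap S'|-\varepsilon^2N)_+$. Since $|S|=|S'|=\varepsilon N$, we have $\sum_kz_k\le\mu^2\Delta$ and
$$\sum_kz_k^2\le\mu^4\sum_k(\mathbf 1_S(k)+\varepsilon^2)(\mathbf 1_{S'}(k)+\varepsilon^2)\le\mu^4(\Delta+4\varepsilon^2N).$$
Also $\mu^4\varepsilon^2N=b^2\kappa\ell^2/s^{D-1}\le b^2\kappa$. Hence
$$\mathrm{KL}(Q\|P_1)\le2b^2\kappa+\log\mathbb Ee^{\mu^2\Delta}.\tag{A-3}$$

*Step 3: the overlap.* For $0\le u\le1-\eta$, let $I(u)=\mathrm{kl}(\eta+u\|\eta)$. We claim that
$$\ell\,(\eta^{D-1}u+u^2)\le\eta^D+4I(u).\tag{A-4}$$
By concavity of the logarithm, $I'(u)\ge\log(1+u/\eta)\ge u\ell$. Thus $\ell u^2\le2I(u)$. If $u\le\eta/\ell$, then $\ell\eta^{D-1}u\le\eta^D$. If $u>\eta/\ell$, the bound $I''(u)\ge1/(\eta+u)$ gives
$$I(u)\ge\frac{u^2}{2(\eta+u)}\ge\frac u{2(1+\ell)},$$
and so $\ell\eta^{D-1}u\le2\ell(1+\ell)e^{-\ell}I(u)\le2I(u)$. This proves (A-4).

Put $u_d=(|A_d\cap A_d'|/s-\eta)_+$, $u=\max_du_d$ and $Z_d=sI(u_d)$. The binomial formula and (A-4) yield
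$$\mu^2\Delta\le b\ell s\big((\eta+u)^D-\eta^D\big)\le2^Db\ell s\,(\eta^{D-1}u+u^2)\le2^Db\Big(\kappa+4\sum_dZ_d\Big).$$
Hoeffding's bound for sampling without replacement (Hoeffding, 1963, Theorems 1 and 4) states that $\mathbb P(u_d\ge t)\le e^{-sI(t)}$ for $0<t\le1-\eta$. The independent variables $Z_d$ therefore satisfy $\mathbb P(Z_d\ge z)\le e^{-z}$. For $2^{D+2}b<1$, (A-3) becomes
$$\mathrm{KL}(Q\|P_1)\le(2b^2+2^Db)\kappa-D\log(1-2^{D+2}b).$$
This is at most $\gamma(1+\kappa)$ once $b=b(D)$ is small enough. □

### *A.4. Lower Bound in Model (I)*

The box in Theorem 3.4 depends on the data, so Model (I) needs a different construction.

Fix $0<\theta\le1/2$ and let $g=\phi_{1+\theta}/\phi_1-1$. Then
$$g\ge-\theta/2,\qquad\int g\,\phi_1=0,\qquad\int g^2\phi_1=(1-\theta^2)^{-1/2}-1\le\theta^2.$$
Number the sites from $1$ to $N$. A *scheme* is a family $\alpha=(\alpha_k)$ in which $\alpha_k$ is a measurable function of $(y_j)_{j<k}$ with values in $[0,1/\theta]$. It defines a probability measure $Q_\alpha$ with $P_1$-density $\prod_k(1+\alpha_kg(y_k))$. The constant scheme $\alpha\equiv1$ gives $P_{1+\theta}$.

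**Lemma A.2.** *Fix an axis $d$. Let $\alpha$ be a scheme bounded by a constant $\bar\alpha$. Suppose that it vanishes outside a fixed set $T$ which meets each slice $\{k_d=i\}$ in at most $n$ sites. Let $0<p<1$ and $1\le\lambda\le n$, and assume*
$$n\bar\alpha^2\theta^2\le p^2/(16\lambda).$$
*Then there are schemes $\alpha^A$, indexed by $A\subset[K_d]$, which are bounded by $2\bar\alpha/p$, vanish outside $T\cap\{k_d\in A\}$, and satisfy*
$$\mathrm{TV}\big(Q_\alpha,\mathbb E_AQ_{\alpha^A}\big)\le K_de^{-\lambda}.$$
*Here $A$ contains each index independently with probability $p$.*

*Proof.* Put $m=4\lambda/p$. The assumptions give $\bar\alpha\theta\le1/m\le p/4$ and $nm^2\bar\alpha^2\theta^2\le\lambda$. For each slice, define
$$V_{i,t}=\prod_{k\le t,\ k_d=i}(1+\alpha_kg(y_k)).$$
Let $\tilde\alpha$ be the scheme that follows $\alpha$ on slice $i$ until $V_{i,t}$ first falls below $1-p/2$, and is zero on that slice afterwards. Its products $\tilde V_{i,t}$ are the stopped versions of $V_{i,t}$, and
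$$\tilde V_{i,t}\ge(1-p/2)(1-p/8)>1-p.$$

We first show that $Q_{\tilde\alpha}$ is exactly a mixture of the required form. Let $G_{i,t}=(\tilde V_{i,t}-1+p)/p$, which is positive and starts at $1$. For a site $k$ with $k_d=i$, define
$$\alpha_k^A=\mathbf 1_A(i)\,\tilde\alpha_k\,\frac{\tilde V_{i,k-1}}{\tilde V_{i,k-1}-1+p}.$$
If $\tilde\alpha_k\ne0$, then $\tilde V_{i,k-1}\ge1-p/2$ and the fraction is at most $2/p$. So $\alpha^A$ is a scheme bounded by $2\bar\alpha/p\le1/\theta$. For $i\in A$ we have $G_{i,k}/G_{i,k-1}=1+\alpha^A_kg(y_k)$. Thus $Q_{\alpha^A}$ has density $\prod_{i\in A}G_{i,N}$, and
$$\mathbb E_A\prod_{i\in A}G_{i,N}=\prod_i(1-p+pG_{i,N})=\prod_i\tilde V_{i,N}.$$
This says that $\mathbb E_AQ_{\alpha^A}=Q_{\tilde\alpha}$.

The densities of $Q_\alpha$ and $Q_{\tilde\alpha}$ agree unless some slice is stopped. It remains to bound the $Q_\alpha$-probability of that event. For $x\ge-1/(2m)$, the second derivative of $(1+x)^{1-m}$ is at most $2m^2$. Hence $(1+x)^{1-m}\le1+(1-m)x+m^2x^2$ on this range, and
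$$\mathbb E_{Q_\alpha}\big[(1+\alpha_kg(Y_k))^{-m}\mid(Y_j)_{j<k}\big]=\int(1+\alpha_kg)^{1-m}\phi_1\le e^{m^2\bar\alpha^2\theta^2}.$$
Let $n_{i,t}\le n$ count the sites $k\le t$ of $T$ in slice $i$. Then $V_{i,t}^{-m}\exp(-n_{i,t}m^2\bar\alpha^2\theta^2)$ is a nonnegative $Q_\alpha$-supermartingale starting at $1$. If slice $i$ is stopped, this supermartingale exceeds $e^{mp/2-\lambda}=e^\lambda$. The maximal inequality and a union bound over $i$ complete the proof. □

*Proof of Theorem 3.2 for Model (I).* Taking $\theta^2=1/(2N)$ in (A-2) gives $\mathrm{TV}(P_{1+\theta},P_1)\le1/4$, so $R_{\rm I}\gtrsim N^{-1/2}$. Put $\lambda=\log(8DN)$. It suffices to treat the case $\kappa\ge\lambda$. Set
$$\theta^2=\frac{\kappa}{4(16D)^{2D}\lambda N},\qquad p_d=\frac{\epsilon_d}{8D},\qquad\bar\alpha_d=\prod_{e<d}\frac2{p_e},\qquad n_d=\prod_{e<d}s_e\prod_{e>d}K_e.$$
Since $D\ge2$, we have $n_d\ge s_1\ge\kappa\ge\lambda$. Since $\kappa\le s_d\epsilon_1\cdots\epsilon_d$,
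$$n_d\bar\alpha_d^2\theta^2=\frac{(16D)^{2d-2}N\theta^2}{K_d\,\epsilon_1\cdots\epsilon_{d-1}}\le\frac{\epsilon_d^2}{4(16D)^2\lambda}=\frac{p_d^2}{16\lambda}.$$

Start from $\alpha\equiv1$ and apply Lemma A.2 successively for $d=1,\dots,D$, each time conditionally on the sets already drawn. Whenever $|A_d|>s_d$, replace the current scheme by zero. This event has probability at most $1/(8D)$.

We obtain independent Bernoulli sets $A_1,\dots,A_D$ and a scheme depending on them. The scheme vanishes outside $\prod_dA_d$, and it vanishes everywhere if some $A_d$ is too large. The corresponding mixture differs from $P_{1+\theta}$ in total variation by at most
$$\sum_d\Big(K_de^{-\lambda}+\frac1{8D}\Big)\le\frac14.$$

We now realize this mixture in Model (I). Draw $X\sim P_1$ independently of the sets. If some $A_d$ is too large, put $Y=X$. Otherwise visit the sites in order, keeping $Y_k=X_k$ outside the box and drawing $Y_k$ afresh from the density $(1+\alpha_kg)\phi_1$ inside it. Given the sets, $X_k$ is independent of $(Y_j)_{j<k}$, so $Y$ has the required law.

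Finally, enlarge each $A_d$ uniformly at random to size $s_d$, or replace it by a uniform set of that size if it was too large. The new sets are uniform, mutually independent and independent of $X$, and $Y=X$ outside their product. By (A-1), $R_{\rm I}\ge\frac12\log(1+\theta)\gtrsim\sqrt{\kappa/(N\log N)}$. □

### *A.5. The Upper Bound*

*Proof of Theorem 3.1.* By (C2), $M\asymp N$ and the common size $|B|$ of the boxes in $\mathcal B$ is at most $M/7$. Counting subsets gives
$$|B|\lesssim\epsilon_1\cdots\epsilon_{d^*}N,\qquad\log|\mathcal B|\lesssim s_{d^*}\ell,\qquad\log|\mathcal B|\le\sum_dK_d.$$
Consequently $\rho=(N+|B|\log|\mathcal B|)^{1/2}/N$ satisfies both $\rho^2\lesssim(1+\kappa\ell)/N$ and $\rho^2\lesssim1/K_0$.

Fix $|t|\le1$ and let $v=\nu^2e^t$. Put
$$\bar\psi(t)=\mathbb E\min(Z^2e^{-t},c^2)-a(c),\qquad\xi(T)=\sum_{k\in T}\big(\psi(W_k(X),v)-\bar\psi(t)\big).$$
By (C1), for fixed $T\subset\mathcal M$, the variable $\xi(T)$ is a centered function of a standard Gaussian vector with Lipschitz constant at most $2c\sqrt{e\Lambda|T|}$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives
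$$\mathbb P(|\xi(T)|>x)\le2\exp\big(-x^2/(8ec^2\Lambda|T|)\big).\tag{A-5}$$

Each flagged coordinate on axis $d$ enters at most $L_d$ filter positions on that axis. So some $B_0\in\mathcal B$ contains every $k$ with $W_k(Y)\ne W_k(X)$. In the definition of $\Psi$, take $B=B_0$ for an upper bound and $B'=B_0$ for a lower bound. This shows that $\Psi(v)$ lies between the smallest and the largest average of the *clean* scores over the sets $\mathcal M\setminus(B\cup B')$.

Let $\Psi_0(v)=\bar\psi(t)+\xi(\mathcal M)/M$ be the average of all clean scores. Removing a set $T$ changes this average by $(|T|\xi(\mathcal M)/M-\xi(T))/(M-|T|)$. Hence
$$|\Psi(v)-\Psi_0(v)|\le\frac{4|B|}{M^2}|\xi(\mathcal M)|+\frac2M\max_{B,B'}|\xi(B\cup B')|.\tag{A-6}$$
By (A-5) and a union bound, there is a constant $C$ such that $|\Psi(v)-\bar\psi(t)|\le C\rho$ with probability at least $7/8$.

We have $\bar\psi(0)=0$ and $\bar\psi'(t)=-\mathbb E[Z^2e^{-t}\mathbf 1\{Z^2e^{-t}<c^2\}]$. This derivative is continuous and is at most $-b_0$ on $[-1,1]$, for some $b_0=b_0(c)>0$. Take $r=2C\rho/b_0$, which is at most $1$ when $K_0$ is large. With probability at least $3/4$,
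$$\Psi(\nu^2e^{-r})>0>\Psi(\nu^2e^r).$$
Since $\Psi$ is nonincreasing, $|\log(\hat\nu_{\rm B}^2/\nu^2)|\le r$ on this event. □

### *A.6. The Range of $\sqrt N$ Inference*

*Proof of Corollary 3.1.* (i) Here $\kappa\ell\le(s/s_*)^{D+1}\to0$, so $|B|\log|\mathcal B|=o(N)$. Fix $x\in\mathbb R$ and let $t=x/\sqrt N$. By (A-5) and (A-6), $\Psi(\nu^2e^t)-\Psi_0(\nu^2e^t)=o_p(N^{-1/2})$.

Let $f_t(z)=\min(z^2e^{-t},c^2)-\min(z^2,c^2)$. The Gaussian Poincaré inequality and dominated convergence give
$$\operatorname{var}\sum_kf_t(W_k(X)/\nu)\le\Lambda M\,\mathbb Ef_t'(Z)^2=o(N).$$
Put $U=\sqrt N\Psi_0(\nu^2)=O_p(1)$. It follows that both $\sqrt N\Psi_0(\nu^2e^{x/\sqrt N})$ and $\sqrt N\Psi(\nu^2e^{x/\sqrt N})$ equal $U+\bar\psi'(0)x+o_p(1)$. By monotonicity, this holds uniformly for $x$ in compact sets. Hence $\sqrt N\log(\hat\nu_{\rm H}^2(X)/\nu^2)$ and $\sqrt N\log(\hat\nu_{\rm B}^2(Y)/\nu^2)$ both equal $-U/\bar\psi'(0)+o_p(1)$, which proves (i).

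(ii) If $s\le K^{1-1/(2D+2)}$, then $\kappa\ell\ge(s/s_*)^{D+1}/(2D+2)$. Otherwise $\kappa\ge\sqrt K$. In both cases $\kappa\ell\to\infty$, and Theorem 3.3 applies. □

*Proof of Proposition 3.1.* Add independent $\mathcal N(0,\sigma_N^2)$ errors on the random box. Let $T$ be the set of coefficients that give a nonzero weight to some site of the box. It is independent of $X$. Considering a single nonzero entry of $h$ shows that
$$|T|\ge\prod_d(s_d-L_d+1)\ge2^{-D}\varepsilon N.$$
Let $t=b\varepsilon$, where $b=\min\{1,2^{-D-1}(c^2-a(c))\}>0$. If $\sigma_N$ grows fast enough, then with probability tending to one all scores on $T$ equal $c^2-a(c)$ at $v=\nu^2e^t$. The other scores are clean, and $-t\le\bar\psi(t)\le0$. By (A-5), the average score is at least
$$2^{-D}(c^2-a(c))\,\varepsilon-b\varepsilon-O_p(N^{-1/2}).$$
This is positive with probability tending to one, and on that event $\hat\nu_{\rm H}^2(Y)\ge\nu^2e^{b\varepsilon}$. □
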